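# A short proof of the fast curve theorem for false discovery bounds on a forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durand (2025) gave a fast algorithm that evaluates the post hoc bound $V^*_{\mathfrak R}$ along a path $S_1\subsetneq\dots\subsetneq S_m$ when the reference family $\mathfrak R$ has a forest structure. This note gives a short proof of the full correctness theorem, including its statements on the local counters and the optimal partitions. The hypotheses that the algorithm counts form one admissible set, which attains the trivial upper bound on every block of the algorithm's partition. Summing over blocks gives all the identities at once. The proof uses only the definitions.

*Keywords:* multiple testing, post hoc inference, false discovery proportion, forest structure, greedy algorithm.

## 1 Introduction

In exploratory multiple testing, the hypotheses to report are often chosen after looking at the data. Post hoc bounds (Genovese and Wasserman, 2006; Goeman and Solari, 2011) allow this by bounding the number of false discoveries in all selection sets simultaneously. Blanchard et al. (2020) derive such a bound $V^*_{\mathfrak R}$ from a reference family $\mathfrak R$, that is, from bounds on a few regions of hypotheses.

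When any two regions are nested or disjoint, Durand et al. (2020) express $V^*_{\mathfrak R}(S)$ as a minimum over partitions. Périer et al. (2026) simplify a related minimum formula, and Tran et al. (2026) extend the exactness of interpolation from forests to totally unimodular families. These results concern the value of the bound on a given set.

Durand (2025) computes the whole curve $(V^*_{\mathfrak R}(S_t))_t$ in one pass, by updating one counter per region and a partition of the hypotheses. The main theorem of that paper states that the counters give the bounds and that the partition is optimal. Its proof, the only one we know of, takes about eight pages. It relies on the partition formula of Durand et al. (2020) and tracks the optimal values through a strong induction with cases and subcases. Whenever the bound increases, a further induction builds a nested sequence of maximizers.

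The proof given here keeps $V^*_{\mathfrak R}$ out of the induction. Two short lemmas describe what the algorithm stores, and optimality then follows at each fixed time from one counting inequality. The partition formula becomes a corollary.

The underlying idea is classical. Capacity constraints on nested or disjoint sets define a *laminar matroid* (see Fife and Oxley, 2017), whose rank function is $V^*_{\mathfrak R}$ in the present notation. Our admissible set is the one chosen by the matroid greedy algorithm (Edmonds, 1971), and counting over maximal saturated sets is a folklore argument for such matroids. The contribution of this note is to show that Durand's algorithm already holds both the greedy set and the partition that certifies it. No result of matroid theory is used.

Section 2 fixes the notation. Section 3 states the algorithm and the theorem, and illustrates the argument. Section 4 concludes, and Section 5 contains the proof.

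## 2 Notation and reference families

### 2.1 Post hoc bounds

The hypotheses are indexed by $\mathbb N_m^*=\{1,\dots,m\}$. A reference family $\mathfrak R=(R_k,\zeta_k)_{k\in\mathcal K}$ consists of distinct non-empty *regions* $R_k\subseteq\mathbb N_m^*$ and integers $\zeta_k\in\{0,\dots,|R_k|\}$. We identify a region with its index when convenient.

Call $A\subseteq\mathbb N_m^*$ *admissible* if $|A\cap R_k|\le\zeta_k$ for all $k\in\mathcal K$, and let
$$
V^*_{\mathfrak R}(S)=\max_{A\text{ admissible}}|A\cap S|. \tag{1}
$$
If the set of true null hypotheses is admissible with probability at least $1-\alpha$, then $V^*_{\mathfrak R}$ is a post hoc bound at level $\alpha$. Everything below is deterministic.

### 2.2 Complete forests

We make the two assumptions of Durand (2025).

- *Forest structure:* any two regions are nested or disjoint.
- *Completeness:* some of the regions, called *atoms*, partition $\mathbb N_m^*$, and every region is a union of atoms.

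In particular, an atom strictly contains no region, and it is contained in every region that it meets.

Let $\mathfrak P$ be the set of those $Q\subseteq\mathcal K$ whose regions partition $\mathbb N_m^*$. In any collection of regions, two distinct maximal members are disjoint, since they are not nested. Hence:

**(M)** If a collection of regions covers $\mathbb N_m^*$, its maximal members partition $\mathbb N_m^*$.

For instance, the set $\mathcal K^1$ of *roots*, the maximal regions of the whole family, belongs to $\mathfrak P$.

## 3 The curve algorithm

### 3.1 The algorithm and the theorem

Fix a permutation $(i_1,\dots,i_m)$ of $\mathbb N_m^*$ and put $S_t=\{i_1,\dots,i_t\}$, with $S_0=\varnothing$. At time $t$, the algorithm holds counters $\eta^t=(\eta_k^t)_{k\in\mathcal K}$ and two sets $\mathcal K_t^-,\mathcal P^t\subseteq\mathcal K$. It starts from
$$
\eta^0=0,\qquad \mathcal K_0^-=\{k:\zeta_k=0\},\qquad \mathcal P^0=E\cup F,
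$$
where $E$ is the set of maximal members of $\mathcal K_0^-$ and $F$ is the set of atoms contained in no member of $\mathcal K_0^-$.

**Algorithm 1** (Durand, 2025, Algorithm 3). For $t=1,\dots,m$, do the following.

1. Set $(\eta^t,\mathcal K_t^-,\mathcal P^t)\leftarrow(\eta^{t-1},\mathcal K_{t-1}^-,\mathcal P^{t-1})$.
2. If $i_t\in\bigcup_{\kappa\in\mathcal K_{t-1}^-}R_\kappa$, end step $t$.
3. Otherwise, visit the regions $R_k$ containing $i_t$, from the largest to the smallest. At each of them:
   - (a) set $\eta_k^t\leftarrow\eta_k^{t-1}+1$;
   - (b) if $\eta_k^t\ge\zeta_k$, set
   $$
   \mathcal K_t^-\leftarrow\mathcal K_{t-1}^-\cup\{k\},\qquad
   \mathcal P^t\leftarrow\{k'\in\mathcal P^{t-1}:R_{k'}\not\subseteq R_k\}\cup\{k\},
   $$
   and end step $t$ without visiting the smaller regions.

Only the layout differs from the original. Line 1 gathers the instructions that leave a variable unchanged, and the $h$-th largest region containing $i_t$ is the one denoted there by $k^{(t,h)}$.

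Finally, let
$$
\mathcal K_t=\{k\in\mathcal K: R_{k'}\subseteq R_k\text{ for some }k'\in\mathcal P^t\}.
$$

**Theorem 3.1** (Durand, 2025, Theorem 3.1). *Let $t\in\{0,\dots,m\}$. Then $\mathcal P^t\in\mathfrak P$, and every $k\in\mathcal K_t$ satisfies*
$$
V^*_{\mathfrak R}(S_t\cap R_k)=\eta_k^t=\sum_{\substack{k'\in\mathcal P^t\\R_{k'}\subseteq R_k}}\zeta_{k'}\wedge|S_t\cap R_{k'}|. \tag{2}
$$
*Moreover,*
$$
V^*_{\mathfrak R}(S_t)=\sum_{k\in\mathcal P^t}\zeta_k\wedge|S_t\cap R_k|=\sum_{k\in\mathcal K^1}\eta_k^t. \tag{3}
$$

The proof, in Section 5, rests on one additional object. Call $i_t$ *refused* if step $t$ ends at line 2, and *accepted* otherwise. Let
$$
A_t=\{i_s: 1\le s\le t,\ i_s\text{ is accepted}\}\subseteq S_t.
$$
We will see that this single set attains the maximum (1) for all the bounds in (2) and (3).

Two known results follow from the theorem. The first justifies the practical version of the algorithm (Durand, 2025, Corollary 3.1). The second is the partition formula of Durand et al. (2020), which the original proof takes as an input.

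**Corollary 3.1.**

*(i) For $1\le t\le m$, the difference $V^*_{\mathfrak R}(S_t)-V^*_{\mathfrak R}(S_{t-1})$ is $1$ if $i_t$ is accepted and $0$ if it is refused.*

*(ii) For every $S\subseteq\mathbb N_m^*$, we have $V^*_{\mathfrak R}(S)=\min_{Q\in\mathfrak P}\sum_{k\in Q}\zeta_k\wedge|S\cap R_k|$.*

*Proof.* An accepted hypothesis increments exactly one root counter and a refused one increments none, so (3) gives (i). For (ii), if $A$ is admissible and $Q\in\mathfrak P$, then
$$
|A\cap S|=\sum_{k\in Q}|A\cap S\cap R_k|\le\sum_{k\in Q}\zeta_k\wedge|S\cap R_k|.
$$
So $V^*_{\mathfrak R}(S)$ is at most the minimum. Equality follows from (3) at time $t=|S|$, on a path that lists $S$ first. ∎

### 3.2 Illustration on an example

We use the pruned family of Durand (2025, Section 3.3), writing $[a,b]=\{a,\dots,b\}$. It consists of the six regions in the table below, together with $[1,20]$, $[3,4]$, $[5,10]$, $[11,16]$ and $[17,20]$, whose values of $\zeta$ are $5,2,0,2,3$ respectively.

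The path begins with $11,17,12,13,18,24,19,22,5$. The region $[11,16]$ enters $\mathcal K_t^-$ at step 3, and $[11,20]$ enters at step 5. One finds $A_9=\{11,12,17,18,24\}$, and $\mathcal P^9$ is the following partition.

| $R_k$ | $[1,2]$ | $[3,10]$ | $[11,20]$ | $\{21\}$ | $\{22\}$ | $[23,25]$ |
|---|---|---|---|---|---|---|
| $\zeta_k$ | 2 | 0 | 4 | 1 | 0 | 3 |
| $\lvert S_9\cap R_k\rvert$ | 0 | 1 | 6 | 0 | 1 | 1 |
| $\lvert A_9\cap R_k\rvert$ | 0 | 0 | 4 | 0 | 0 | 1 |

In each column, the last entry is the minimum of the two above it. No admissible subset of $S_9$ can do better in any column, so $V^*_{\mathfrak R}(S_9)=5$.

Regions strictly below the partition behave differently. For $R_k=[17,20]$ we have $\eta_k^9=1$, $|A_9\cap R_k|=2$ and $V^*_{\mathfrak R}(S_9\cap R_k)=3$. This is why (2) is restricted to $\mathcal K_t$.

## 4 Conclusion

The algorithm is correct because, on each region of $\mathcal P^t$, it has accepted either all the selected hypotheses or as many as the region allows. This gives the local bounds, the global bound and the optimality of the partition together.

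Quoting matroid theory would not shorten the argument. It yields $V^*_{\mathfrak R}(S_t)=|A_t|$ only once the algorithm is identified with the greedy one, which takes Lemma 5.2 below. The claims on $\mathcal P^t$ would remain to be proved. So would (2), since the example shows that a largest admissible subset of $S_t$ need not restrict to a largest one of $S_t\cap R_k$. The count that proves these claims also gives the global bound.

## 5 Proofs

At time $t$, call a region *closed* if it belongs to $\mathcal K_t^-$, and *visible* if no closed region strictly contains it. A closed region stays closed, so a region visible at time $t$ was visible at all earlier times. Roots are always visible.

### 5.1 The partition

**Lemma 5.1.** *At each time $t$, the set $\mathcal P^t$ consists of the visible regions that are closed or are atoms. Consequently, $\mathcal P^t\in\mathfrak P$.*

*Proof.* At time $0$, the set $E$ consists of the visible closed regions, and $F$ of the visible atoms that are not closed.

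A step that closes no region changes neither $\mathcal P^t$ nor its claimed description. Suppose that step $t$ closes $R_k$. Then $R_k$ is visible, because it contains $i_t$, which lies in no previously closed region. The regions strictly inside $R_k$ are now invisible, and all other regions keep their status. This is exactly the update of $\mathcal P^t$ in line 3(b), so the description holds by induction.

Since an atom strictly contains no region, the description says that $\mathcal P^t$ is the set of maximal members of the collection formed by the atoms and the closed regions. This collection covers $\mathbb N_m^*$, so (M) applies. ∎

### 5.2 The counters

**Lemma 5.2.** *For every time $t$ and every $k\in\mathcal K$:*

*(a) $|A_t\cap R_k|\le\zeta_k$;*

*(b) if $R_k$ is visible at time $t$, then $\eta_k^t=|A_t\cap R_k|$, and $R_k$ is closed at time $t$ if and only if $\eta_k^t=\zeta_k$.*

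*Proof.* Fix $k$ and use induction on $t$. The case $t=0$ is the initialization. Let $t\ge1$.

If $i_t\notin A_t\cap R_k$, then $A_t\cap R_k=A_{t-1}\cap R_k$ and step $t$ does not visit $R_k$. Both statements carry over from time $t-1$.

If $i_t\in A_t\cap R_k$, no region containing $i_t$ was closed at time $t-1$. So $R_k$ was then visible and not closed, and the induction hypothesis gives $\eta_k^{t-1}=|A_{t-1}\cap R_k|<\zeta_k$. Therefore
$$
|A_t\cap R_k|=\eta_k^{t-1}+1\le\zeta_k,
$$
which is (a). If $R_k$ is still visible at time $t$, step $t$ did not end at a larger region, so it visited $R_k$. Line 3(a) set $\eta_k^t=|A_t\cap R_k|\le\zeta_k$, and line 3(b) closed $R_k$ exactly in the case of equality. This is (b). ∎

### 5.3 Proof of Theorem 3.1

Fix $t$. By Lemma 5.1, $\mathcal P^t\in\mathfrak P$; call its regions *blocks*. By Lemma 5.2(a), $A_t$ is admissible. We claim that
$$
|A_t\cap R_k|=\zeta_k\wedge|S_t\cap R_k|\qquad\text{for all }k\in\mathcal P^t. \tag{4}
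$$
As $A_t$ is an admissible subset of $S_t$, the left side is at most each term of the minimum. It remains to see that it equals one of them. Lemma 5.1 leaves two cases.

- The block $R_k$ is visible and closed. Then $|A_t\cap R_k|=\zeta_k$ by Lemma 5.2(b).
- The block $R_k$ is a visible atom that is not closed. Then it lies in no closed region, hence meets none. Every refused element of $S_t$ lies in a closed region, so $A_t\cap R_k=S_t\cap R_k$.

This proves (4). Now let $U$ be any union of blocks. For every admissible $A$,
$$
|A\cap S_t\cap U|=\sum_{\substack{k'\in\mathcal P^t\\R_{k'}\subseteq U}}|A\cap S_t\cap R_{k'}|\le\sum_{\substack{k'\in\mathcal P^t\\R_{k'}\subseteq U}}\zeta_{k'}\wedge|S_t\cap R_{k'}|,
$$
and by (4) equality holds for $A=A_t$. The definition (1) thus gives
$$
V^*_{\mathfrak R}(S_t\cap U)=|A_t\cap U|=\sum_{\substack{k'\in\mathcal P^t\\R_{k'}\subseteq U}}\zeta_{k'}\wedge|S_t\cap R_{k'}|. \tag{5}
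$$

Let $k\in\mathcal K_t$, so that $R_k$ contains a block. Since the blocks are disjoint, none strictly contains $R_k$. Every block meeting $R_k$ therefore lies inside it, and $R_k$ is a union of blocks. Also, $R_k$ is visible because it contains a visible region, so $|A_t\cap R_k|=\eta_k^t$ by Lemma 5.2(b). Hence (5) with $U=R_k$ is (2).

Finally, the roots are visible and partition $\mathbb N_m^*$, so $|A_t|=\sum_{k\in\mathcal K^1}\eta_k^t$ by Lemma 5.2(b). Hence (5) with $U=\mathbb N_m^*$ is (3). ∎
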